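\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\title{High dimensional effective sample sizes for matrix-variate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genomic and neuroimaging studies often record one $p\times q$ matrix per subject, with dependence along both rows and columns. Under the matrix normal model, $n$ such matrices contain $nq$ dependent vectors that share the row covariance, and $nq$ is commonly treated as their effective sample size. We ask how many \emph{independent} Gaussian vectors can actually be produced from the data, up to a common scalar and a vanishing error in total variation. When rough preliminary estimates of the two covariance factors are available, the answer is asymptotically $q\sqrt{n^2-1}$. For sparse precision matrices and no preliminary information, it lies between $q\sqrt{n(n-2)}$ and $q\sqrt{n^2-1}$. Every scale-invariant method for independent samples of this size therefore applies to matrix-variate data with the same limiting error probabilities. The nominal count $nq$ is asymptotically attainable if and only if $n\to\infty$, however slowly, while a single matrix yields only $o(q)$ independent vectors. We also give a non-asymptotic reduction that needs no sparsity.
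\end{abstract}

\section{Introduction}\label{intro}

\noindent
In many experiments the natural unit of observation is a matrix. An expression study measures a set of genes in several tissues of each donor, and an EEG study measures a set of channels at many time points for each subject. Scientific interest often centers on the dependence along one axis, such as a gene network. Dependence along the other axis is then a nuisance, and it stands in the way of the many methods that were designed for independent observations.

To be specific, let $Y_1,\dots,Y_n$ be independent $p\times q$ matrices with
\begin{equation}\label{model}
Y_i=\Sigma^{1/2}Z_i\Psi^{1/2},
\end{equation}
where the entries of $Z_i$ are independent standard normal variables. The row covariance $\Sigma$ and the column covariance $\Psi$ are identifiable only up to scalar factors. The zeros of $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}$ define a row graph and a column graph.

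Penalized likelihood estimators of sparse $\Omega$ and $\Gamma$ were proposed in \cite{LT,YL}. Sun and Khare \cite{SK} identified errors in the consistency proofs of both papers and gave a new analysis. Convergence rates for related sparse estimators appear in \cite{THZ,Zhou,Lyu}, and tests for edges in \cite{XL,Lyu}. Without sparsity, the maximum likelihood estimator is studied in \cite{FORW,HC}, and the `heuristic' sample covariance estimators of \cite{SVV} in \cite{MH,SK}.

One principle runs through this literature, and it is stated explicitly in \cite{SK}: the columns of the data should serve as $nq$ observations on $\Sigma$, in spite of their dependence. So far the principle has been verified for one procedure and one loss function at a time. If it holds for the model itself, then there should be a transformation, free of the unknown parameters, that turns the data into about $nq$ independent $N_p(0,\Sigma)$ vectors. The theory of Gaussian graphical models would then carry over to matrix-variate data with no further proofs. We call the largest number of vectors that can be produced in this way the \emph{effective sample size}. This is a comparison of experiments in the sense of Le Cam \cite{LC}.

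As the {\bf key contribution of this paper}, we show that when $p,q\to\infty$ and the parameters range over a shrinking neighborhood of a known pair, the effective sample size is
\[
q\,\big(\sqrt{n^2-1}+o(1)\big)
\]
for every fixed $n$ (Theorem \ref{main}). The neighborhood can be wide enough for one matrix to locate it under sparsity. Hence the effective sample size over the whole sparse model lies between the values of this expression at $n-1$ and at $n$. The transformation is explicit. Its basis is the following fact: after approximate whitening and a random rotation, the remaining dependence among the columns affects the law of the data through \emph{one scalar}, and a slight shrinkage of the singular values removes this effect. The factor $\sqrt{1-n^{-2}}$ is the cost of estimating that scalar.

As {\bf an additional contribution}, we treat unstructured factors. Whitening by the heuristic estimator computed from $n_0$ matrices, followed by a random rotation, yields $(n-n_0)q$ independent vectors with error $O(q/n_0)$. This holds for every $p$, every well-conditioned $\Sigma$ and every $\Psi$ (Theorem \ref{heur}).

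Localization by a preliminary estimator is standard in the theory of asymptotic equivalence \cite{Nuss}, which has also been developed for stationary Gaussian series \cite{GNZ}. Randomized maps between Gaussian samples are used in sample amplification \cite{Axel} and, with random rotations, in average-case reductions \cite{BB}. The source of our impossibility result is Efron's observation \cite{Efron} that row and column correlations are confounded in a single matrix. We are not aware of an earlier comparison of experiments for model (\ref{model}) in high dimensions.

The paper is organized as follows. The main theorem is stated and proved in Section \ref{sec:main}. Its relation to earlier analyses is discussed in Section \ref{sec:comp}, and unstructured factors are treated in Section \ref{sec:heur}.

\section{High-dimensional effective sample size for sparse precision matrices}\label{sec:main}

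\noindent
Let $P_{\Sigma,\Psi}$ be the law of $(Y_1,\dots,Y_n)$. For a matrix $X$, write $[X]=X/\|X\|_F$. Let $Q^m_\Sigma$ be the law of $[X]$ when $X$ has $m$ independent $N_p(0,\Sigma)$ columns. The normalization removes only the common scale, which is not identifiable in (\ref{model}). For a parameter class $\mathcal C$, define the deficiency
\[
\delta_n(m,\mathcal C)=\inf_K\ \sup_{(\Sigma,\Psi)\in\mathcal C}\TV\big(KP_{\Sigma,\Psi},\,Q^m_\Sigma\big),
\]
where $K$ ranges over Markov kernels and $\TV$ is total variation distance. Since columns can be discarded, $\delta_n$ is nondecreasing in $m$. We write $\|\cdot\|$ for the spectral norm and consider two classes:
\begin{align*}
\mathcal L&=\big\{(\Sigma,\Psi):\ \|\Sigma-I\|^2\leqslant \ell/(nq),\ \ \|\Psi-I\|^2\leqslant \ell/(np)\big\},\\
\mathcal S&=\big\{(\Sigma,\Psi):\ \Omega,\Gamma \text{ have eigenvalues in }[\tau,1/\tau]\text{ and at most $d$ nonzero entries per row}\big\}.
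\end{align*}
Limits are taken as $r:=\min(p,q)\to\infty$. The number of matrices $n$ may be fixed or may grow at any rate. We need one assumption for each class.

\medskip\noindent
\textit{Assumption} 1. $1\leqslant\ell=o(r^{1/3})$.

\smallskip\noindent
The class $\mathcal L$ describes what remains unknown after the data have been whitened by preliminary estimates. Its center is immaterial, since any known pair can be transformed to $(I,I)$. It imposes no sparsity, and its radius may exceed the sampling error of an entry by a power of the dimension.

\medskip\noindent
\textit{Assumption} 2. The constant $\tau\in(0,1)$ is fixed, $d\geqslant2$, and $d^2\log(pq)=o(r^{1/3})$.

\smallskip\noindent
The eigenvalue bounds are those used in \cite{LT,SK}. The graphs are unknown and their edges may be arbitrarily weak. No irrepresentability condition is imposed, and $p$ may be far larger than $nq$.

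\begin{theorem}[Effective sample size]\label{main}
Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $n\geqslant2$ and $m\leqslant(1-\eta)q\sqrt{n^2-1}$, then $\delta_n(m,\mathcal L)\to0$. If $n\to\infty$, then $\delta_n(nq,\mathcal L)\to0$.
\item[(b)] If $n\geqslant3$ and $m\leqslant(1-\eta)q\sqrt{n(n-2)}$, then $\delta_n(m,\mathcal S)\to0$.
\item[(c)] If $n\geqslant1$ is fixed and $m\geqslant q(\sqrt{n^2-1}+\eta)$, then $\liminf\delta_n(m,\mathcal L\cap\mathcal S)>0$.
\end{itemize}
\end{theorem}

\noindent
By transposition, the theorem also holds for samples from $\Psi$, with $p$ in place of $q$.

We prepare the proof with two lemmas. Below, $Z$ is a standard Gaussian array, $\|F\|_2=(EF^2)^{1/2}$ for a random variable $F$, and $C$ is a constant that may change between occurrences. For random matrices, $\TV$ refers to their laws. We use the Gaussian Poincar\'e inequality and the bound $E\|Z\|^{2j}\leqslant C_j(a+b)^j$ for $a\times b$ matrices. From \cite{Jan} we use Wick ordering $\wick{F}$ and the equivalence of moments of Gaussian polynomials of bounded degree. Such polynomials also satisfy $E\|\nabla F\|_F^2\leqslant C\Var F$. Finally, by \cite[Theorem 2.2]{Chat}, a polynomial $F(Z)$ with variance $\sigma^2>0$ satisfies
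\begin{equation}\label{chat}
\TV\big(F,N(EF,\sigma^2)\big)\leqslant 2\sqrt5\,\sigma^{-2}\big(E\|\nabla F\|_F^4\big)^{1/4}\big(E\|\nabla^2F\|^4\big)^{1/4}.
\end{equation}

For an $a\times b$ matrix $X$, put
\[
h(X)=\frac1{2ab}\Big\{\tr\big((XX^\top)^2\big)-\gamma\|X\|_F^4\Big\},\qquad \gamma=\frac{a+b+1}{ab+2}.
\]
This is a version of John's sphericity statistic \cite{John,LW}. Direct differentiation gives
\begin{equation}\label{hess}
\|\nabla^2h(X)\|\leqslant C\|X\|^2/(ab).
\end{equation}

\begin{lemma}\label{lem:h}
Let $Z$ be $a\times b$ with columns $z_j$, and let $\Xi_j=z_jz_j^\top-I$. Then $Eh(Z)=0$ and
\begin{equation}\label{hU}
\Big\|h(Z)-\frac1{2ab}\sum_{j\ne k}\tr(\Xi_j\Xi_k)\Big\|_2\leqslant\frac{C}{\sqrt{\min(a,b)}}.
\end{equation}
As $a,b\to\infty$, $Eh(Z)^2\to1$ and $h(Z)$ converges in law to $N(0,1)$. If $B=I+\Delta$ with $\Delta$ symmetric, $\tr\Delta=0$ and $\|\Delta\|\leqslant1/2$, then
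\begin{equation}\label{hB}
\Big\|h(B^{1/2}Z)-h(Z)-\frac b{2a}\|\Delta\|_F^2\Big\|_2\leqslant C\big(1+\sqrt{b/a}\big)\|\Delta\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=XX^\top$ and $\mathcal D_B=\sum_{i,i',j}B_{ii'}\partial_{ij}\partial_{i'j}$. Then
\[
\mathcal D_B\tr(W^2)=4\tr B\tr W+4(b+1)\tr(BW),\qquad
\mathcal D_B(\tr W)^2=4b\tr B\tr W+8\tr(BW).
\]
Hence $\mathcal D_Ih=0$, so $h(Z)$ equals its Wick ordering:
\[
2ab\,h(Z)=\sum_{j\ne k}\tr(\Xi_j\Xi_k)+\sum_j\wick{|z_j|^4}-\gamma\,\wick{\|Z\|_F^4}.
\]
In dimension $s$, $\wick{|z|^4}$ has variance $8s(s+2)$, which gives (\ref{hU}). The terms $\tr(\Xi_j\Xi_k)$, $j<k$, are orthogonal with variance $2a(a+1)$. Thus $Eh(Z)^2\to1$, and normality follows from (\ref{chat}) and (\ref{hess}).

For (\ref{hB}), note that $\mathcal D_Bh=2(b+1-2\gamma)\tr(\Delta W)/(ab)$. The Wick expansion under the law of $B^{1/2}Z$ is $h=\wick{h}+\frac12\wick{\mathcal D_Bh}+\frac18\mathcal D_B^2h$. As a function of $Z$, the first term has the coefficient tensor of $h(Z)$ multiplied by $(B^{1/2}\otimes I)^{\otimes4}$. It is therefore within $C\|\Delta\|$ of $h(Z)$ in $L^2$. The second term has norm at most $C\sqrt b\,\|\Delta\|_F/a$. The third equals $(b+1-2\gamma)\|\Delta\|_F^2/(2a)$.
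\end{proof}

We next define the shrinkage of singular values. On $a\times b$ matrices, consider the vector field
\[
w(X)=\frac{XX^\top X-(a+b)X}{2ab}.
\]
The flow of $\dot X=-w(X)$ is
\begin{equation}\label{flow}
\Phi_sX=e^{s(a+b)/(2ab)}\,X(I+\theta_sX^\top X)^{-1/2},\qquad
\theta_s=\frac{e^{s(a+b)/(ab)}-1}{a+b}.
\end{equation}
It is defined for all $s\geqslant0$, and for $s<0$ as long as $I+\theta_sX^\top X\succ0$. It commutes with right multiplication by orthogonal matrices. The following lemma is the core of the argument.

\begin{lemma}\label{lem:flow}
Let $X=B^{1/2}ZA^{1/2}O$ be $a\times b$, where $b\geqslant2$, $B\succ0$, and $O$ is an independent Haar orthogonal matrix. Suppose $\tr A=b$ and $\epsilon:=\|A-I\|\leqslant1/2$.
\begin{itemize}
\item[(i)] $\TV(X,B^{1/2}Z)\leqslant Ca\epsilon^2$.
\item[(ii)] Suppose also that $\tr B=a$ and $\|B-I\|\leqslant1/2$. Put
\[
y=\frac{a\|A-I\|_F^2}{2(b-1)},\qquad
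\varrho=\big(1+\sqrt{a/b}\big)\epsilon+\big(1+\sqrt{b/a}\big)\|B-I\|+b^{-1/2}.
\]
Then $\TV(\Phi_yX,B^{1/2}Z)\leqslant Ca\epsilon^2\varrho$.
\end{itemize}
\end{lemma}

\begin{proof}
All the laws involved are invariant under right rotations. It is therefore enough to compare expectations of smooth, compactly supported, right-invariant functions $f$ with values in $[0,1]$. We may then drop $O$ and take $A=I+\operatorname{diag}(\epsilon_j)$, where $\sum_j\epsilon_j=0$. For $t\in[0,1]$, let
\[
\nu_j=1+t\epsilon_j,\qquad A_t=\operatorname{diag}(\nu_j),\qquad X_t=B^{1/2}ZA_t^{1/2},\qquad H_j=\Xi_j/\nu_j.
\]
The score of the law of $X_t$ with respect to $t$ is $\frac12\sum_j\epsilon_j\tr H_j$. Write $F\sim F'$ if $E[F-F'\mid X_tX_t^\top]=0$.

Let $\Theta$ be a purely imaginary symmetric matrix, $\chi=\exp(\frac12\sum_j\nu_jz_j^\top\Theta z_j)$ and $R_j=\Theta(I-\nu_j\Theta)^{-1}$. For distinct indices, Gaussian integration gives
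\[
E[\chi\tr(H_{j_1}\cdots H_{j_s})]=\tr(R_{j_1}\cdots R_{j_s})\,E\chi.
\]
Since $R_j-R_l=(\nu_j-\nu_l)R_jR_l$, uniqueness of Fourier transforms shows that, for distinct $j,k,l$,
\begin{align}
\tr H_j-\tr H_l&\sim(\nu_j-\nu_l)\tr(H_jH_l),\label{res1}\\
\tr(H_jH_k)-\tr(H_lH_k)&\sim(\nu_j-\nu_l)\tr(H_jH_lH_k).\label{res2}
\end{align}
Traces with different index sets are orthogonal. From $E\,\Xi_j^2=(a+1)I$ and $\Var\tr(\Xi_jM)\leqslant2\|M\|_F^2$, we also have
\begin{equation}\label{norms}
\|\tr(\Xi_j\Xi_kM)\|_2\leqslant Ca\|M\|,\qquad\|\tr(\Xi_j\Xi_k\Xi_l)\|_2\leqslant Ca^{3/2}.
\end{equation}
With $c_{jk}=(\epsilon_j-\epsilon_k)^2$, relation (\ref{res1}) gives
\begin{equation}\label{score}
\frac12\sum_j\epsilon_j\tr H_j=\frac1{4b}\sum_{j\ne k}(\epsilon_j-\epsilon_k)(\tr H_j-\tr H_k)\sim\frac t{4b}\sum_{j\ne k}c_{jk}\tr(H_jH_k).
\end{equation}
The right side has norm at most $Ca\epsilon^2$. Integrating $\frac{d}{dt}Ef(X_t)$ proves (i).

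For (ii), let $U=\sum_{j\ne k}\tr(H_jH_k)$. The average of $c_{jk}$ over $j\ne k$ is $\bar c=4y/a$, and
\[
\sum_{j\ne k}c_{jk}\tr(H_jH_k)-\bar c\,U=\frac1{b(b-1)}\sum_{j\ne k}\sum_{l\ne l'}c_{jk}\{\tr(H_jH_k)-\tr(H_lH_{l'})\}.
\]
One passes from $\{j,k\}$ to $\{l,l'\}$ by at most two replacements of an index. Apply (\ref{res2}) to each replacement. A given triple of indices occurs in at most $Cb$ quadruples, so the result is a sum of triple traces with coefficients at most $C\epsilon^3/b$ in absolute value. By (\ref{norms}), its norm is at most $C\epsilon^3a^{3/2}b^{1/2}$. Thus
\begin{equation}\label{score2}
\frac12\sum_j\epsilon_j\tr H_j\sim 2yt\,\frac U{2ab}+\mathcal E,\qquad\|\mathcal E\|_2\leqslant Ca\epsilon^2\cdot\epsilon\sqrt{a/b}.
\end{equation}

We now show that the flow produces the same leading term with the opposite sign. Let
\[
D_t(X)=\langle w(X),B^{-1}XA_t^{-1}\rangle-\operatorname{div}w(X),
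\]
so that $E\langle\nabla g,w\rangle(X_t)=E[g(X_t)D_t(X_t)]$ for smooth $g$ with bounded gradient. Since $\operatorname{div}(XX^\top X)=(a+b+1)\|X\|_F^2$,
\begin{align*}
2ab\,D_t(X_t)&=\sum_{j,k}\nu_k(z_j^\top z_k)(z_k^\top Bz_j)-(a+b)\big(\|Z\|_F^2-ab\big)-(a+b+1)\sum_j\nu_jz_j^\top Bz_j\\
&=\sum_{j\ne k}\nu_k\tr(\Xi_j\Xi_kB)+b\sum_j\tr\{\Xi_j(B-I)\}+a\sum_j(\nu_j-1)\tr\Xi_j\\
&\qquad+\sum_j\nu_j\big\{\tr\Xi_j\,\tr(\Xi_jB)-2a-3\tr(\Xi_jB)\big\}.
\end{align*}
In the last expression, the first sum differs from $U$ by at most $Cab(\epsilon+\|B-I\|)$ in $L^2$. The other three have norms at most $Cb\sqrt{ab}\,\|B-I\|$, $Ca\sqrt{ab}\,\epsilon$ and $Ca\sqrt b$. Hence
\begin{equation}\label{Dt}
\|D_t(X_t)-U/(2ab)\|_2\leqslant C\varrho.
\end{equation}
Finally, let $g_t=f\circ\Phi_{yt^2}$. This function is right-invariant, and $\partial_tg_t=-2yt\langle\nabla g_t,w\rangle$. By (\ref{score2}),
\[
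\frac d{dt}Eg_t(X_t)=E\Big[g_t(X_t)\Big\{2yt\Big(\frac U{2ab}-D_t(X_t)\Big)+\mathcal E\Big\}\Big].
\]
As $y\leqslant a\epsilon^2$, the absolute value is at most $Ca\epsilon^2\varrho$. Integration over $t$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By passing to subsequences, we may assume that $n$ is fixed or that $n\to\infty$. Write $\alpha=m/(nq)$. For fixed $n$, we increase $m$ if necessary so that $n$ divides $m$ and $\alpha$ converges to a limit in $(0,\sqrt{1-n^{-2}})$. For $n\to\infty$, we take $m=nq$.

\medskip\noindent
\emph{Step 1: the kernel.} Identify an array $(X_1,\dots,X_n)$ with the $np\times q$ matrix $X$ obtained by stacking the $X_i$ vertically. Let $X^{\rm r}$ be the $p\times nq$ matrix obtained by placing them side by side. Let $X^{\rm s}$ be the $p\times m$ submatrix of $X^{\rm r}$ that keeps the first $m/n$ columns of each $X_i$. Define
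\[
T_1(X)=h(X^{\rm r}),\qquad T_2(X)=h(X),\qquad T_3(X)=h(X^{\rm s}),
\]
and
\[
\begin{array}{llll}
\zeta=T_3-\alpha\,\dfrac{T_1-T_2/n}{1-n^{-2}},\quad&\omega^2=1-\dfrac{\alpha^2}{1-n^{-2}},\quad&\beta=\dfrac\alpha n\quad&\text{if $n$ is fixed},\\[3mm]
\zeta=T_2-T_1/n,&\omega^2=1,&\beta=1&\text{if }n\to\infty.
\end{array}
\]
Let $\varphi$ be the $N(0,\omega^2)$ density. The restriction on $m$ is exactly what keeps $\omega^2$ bounded away from zero. With $L=r^{1/3}$, the kernel acts as follows.
\begin{enumerate}
\item Multiply the stacked data on the right by a Haar orthogonal matrix, and call the result $V$.
\item For $|t|\leqslant L$, let $V_t$ be $V(I+tV^\top V/\|V\|_F^2)^{-1/2}$, rescaled so that $\|V_t\|_F^2=npq$. If this is undefined for some such $t$, return an arbitrary output.
\item Draw $t\in[-L,L]$ with density proportional to $\varphi(\zeta(V_t))$.
\item Return $[V_t^{\rm s}O']$, where $O'$ is an independent $m\times m$ Haar orthogonal matrix.
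\end{enumerate}
Fix any sequence of parameters in $\mathcal L$. The kernel is unaffected by a rescaling of the data. We may therefore assume $\tr\Sigma=p$ and $\tr\Psi=q$, at the cost of a constant factor in $\ell$. Apply Lemma \ref{lem:flow}(ii) with $a=np$, $b=q$, $B=I_n\otimes\Sigma$ and $A=\Psi$. Here $y\leqslant a\epsilon^2\leqslant C\ell$ and $\varrho\leqslant C\sqrt{\ell/r}$. So $X:=\Phi_yV$ satisfies
\[
\TV(X,B^{1/2}Z)\leqslant C\ell^{3/2}r^{-1/2}\to0.
\]
Since $V=\Phi_{-y}X$, the output is a randomized function of $X$. At a cost of $o(1)$, we assume from now on that $X=B^{1/2}Z$. The columns of $X^{\rm r}$ are then independent $N_p(0,\Sigma)$ vectors.

\medskip\noindent
\emph{Step 2: the three statistics.} Let $G_i=T_i(Z)$, $x=nq\|\Sigma-I\|_F^2/(2p)$ and $D=D_0$. By (\ref{hU}), (\ref{hB}) and (\ref{Dt}), up to errors that vanish in $L^2$,
\begin{equation}\label{means}
T_1(X)=G_1+x,\quad T_2(X)=G_2+x/n,\quad T_3(X)=G_3+\alpha x,\quad D(X)=G_2.
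\end{equation}
The unknown $x$ cancels in $\zeta$. Thus $\zeta(X)=\zeta(G)+o_P(1)$, where $\zeta(G)$ is the same linear combination of the $G_i$.

To find the law of $G$, let $v_1,\dots,v_p\in\mathbb R^{nq}$ be the rows of $Z^{\rm r}$, and let $\xi_i=v_iv_i^\top-I$. On the space $\Sym(nq)$ of symmetric matrices, $\xi_i$ has covariance $2\,\mathrm{Id}$. For a self-adjoint operator $\mathcal P$ on this space, put
\[
J(\mathcal P)=\frac1{2npq}\sum_{i\ne i'}\langle\xi_i,\mathcal P\xi_{i'}\rangle,\qquad\text{so that}\qquad
E[J(\mathcal P)J(\mathcal P')]=\frac{2(p-1)}{p\,(nq)^2}\tr(\mathcal P\mathcal P').
\]
Let $\mathcal P_2$ be the projection onto $I_n\otimes\Sym(q)$. Let $\mathcal P_3$ be the projection onto matrices supported on the selected $m\times m$ block. These projections commute. Up to errors that vanish in $L^2$,
\[
G_1=J(\mathrm{Id}),\qquad G_2=nJ(\mathcal P_2),\qquad G_3=\alpha^{-1}J(\mathcal P_3).
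\]
The first and third relations are (\ref{hU}) applied to transposes. For the second, $Z^\top Z=\sum_i\mathcal R(v_iv_i^\top)$, where $\mathcal R$ sums the $n$ diagonal blocks and $\mathcal R^*\mathcal R=n\mathcal P_2$. Wick order $\|Z^\top Z\|_F^2$ as in Lemma \ref{lem:h}. The $p$ terms with $i=i'$ are independent with norm $O(nq)$ each, and are negligible.

It follows from (\ref{chat}), applied to linear combinations, that $G$ converges in law to a centered Gaussian vector $\mathcal G$ with covariance matrix
\begin{equation}\label{cov}
\begin{pmatrix}1&1/n&\alpha\\1/n&1&\alpha/n\\\alpha&\alpha/n&1\end{pmatrix}.
\end{equation}
In statements about $\mathcal G$, the quantities $1/n$, $\alpha$, $\beta$ and $\omega$ stand for their limits.

\medskip\noindent
\emph{Step 3: the flow translates the statistics.} Let $F$ be one of $T_1,T_2,T_3,D$. It is a quartic polynomial with bounded variance, so $\|\nabla F(X)\|_F$ has bounded moments. The same holds for $\|w(X)\|_F$, because
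\[
w(X)=\tfrac14\nabla T_2(X)+\frac{\gamma\|X\|_F^2-a-b}{2ab}\,X
\]
and $\|X\|_F^2$ has mean $ab$ and variance $O(ab)$. By (\ref{hess}) and direct differentiation of $w$ and $D$, the norms $\|\nabla^2F\|$ and $\|\nabla w\|$ are $O(1/r)$ in every $L^j$. This remains true for their suprema over the Frobenius ball of radius $\sqrt r$ about $X$.

Consequently, with probability tending to one, $\Phi_uX$ exists and stays in this ball for $|u|\leqslant2L$, and $\|\Phi_uX-X\|_F=O_P(|u|)$. The variable $\langle\nabla F,w\rangle(X)$ has mean $\Cov(F,D)$. Its variance is $O(r^{-2})$ by the Poincar\'e inequality, and it changes by $O_P(|u|/r)$ along the flow. Since $L^2/r\to0$,
\begin{equation}\label{lin}
\sup_{|u|\leqslant2L}\big|F(\Phi_uX)-F(X)+u\Cov(F,D)\big|=o_P(1).
\end{equation}
By (\ref{means}) and (\ref{cov}), $\Var D\to1$ and $\Cov(\zeta,D)=\beta+o(1)$.

Let $\Lambda_u$ be the density of the law of $\Phi_uX$ with respect to that of $X$. For $u<0$ this law may have mass less than one. Liouville's formula and (\ref{lin}) give, for fixed $u$,
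\begin{equation}\label{lr}
\Lambda_u(X)=\exp\Big\{-\int_0^uD(\Phi_{-s}X)\,ds\Big\}=\exp\{-uG_2-u^2/2+o_P(1)\}.
\end{equation}

By (\ref{flow}), $V_t$ is a positive multiple of $\Phi_uX$, where $t=\theta_{u+y}\|V\|_F^2$. Uniformly for $|u|\leqslant2L$, both $dt/du$ and $\|\Phi_uX\|_F^2/(npq)$ equal $1+o_P(1)$. As $y=o(L)$, the range of $u$ contains $[-L/2,L/2]$ and is contained in $[-2L,2L]$, with probability tending to one. By (\ref{lin}), the normalizing integral in the third step of the kernel is $1/\beta+o_P(1)$. The selected $u$ thus has conditional density $\beta\varphi(\zeta(\Phi_uX))+o_P(1)$, uniformly on bounded sets.

Write $X^*=\Phi_uX$ for the selected array. Restrict $u$ to $[-M,M]$ and change variables using (\ref{lr}). For every fixed $M$, uniformly over measurable sets $\mathcal A$, this gives
\begin{equation}\label{low}
P(X^*\in\mathcal A)\geqslant E\big[\mathbf 1_{\mathcal A}(X)\,g_M(G)\big]-o(1),
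\end{equation}
where
\[
g_M(G)=\beta\varphi(\zeta(G))\int_{-M}^M\min\big(e^{-uG_2-u^2/2},M\big)\,du
\]
is bounded and continuous. As $M\to\infty$, it increases to $g(G)=\sqrt{2\pi}\,\beta\varphi(\zeta(G))\,e^{G_2^2/2}$.

If $n\to\infty$, then $g(\mathcal G)\equiv1$. Hence (\ref{low}) gives $\TV(X^*,X)\to0$, which settles that case. From now on $n$ is fixed.

\medskip\noindent
\emph{Step 4: the Gaussian limit.} Let $c$ be the second column of (\ref{cov}). Then $\mathcal G-uc$ has density $e^{-u\mathcal G_2-u^2/2}$ with respect to the law of $\mathcal G$. So $g$ is the density of $\mathcal G^*=\mathcal G-uc$ when $u$ is chosen to make $\zeta(\mathcal G^*)$ an $N(0,\omega^2)$ variable independent of $\mathcal G$. This translation leaves $\mathcal G_1-\mathcal G_2/n$ unchanged, and the latter has variance $1-n^{-2}$. Therefore
\[
\mathcal G_3^*=\alpha\,\frac{\mathcal G_1-\mathcal G_2/n}{1-n^{-2}}+\zeta(\mathcal G^*)
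\]
is centered normal with variance $\alpha^2/(1-n^{-2})+\omega^2=1$. It has the same law as $\mathcal G_3$, which means that
\begin{equation}\label{one}
E[g(\mathcal G)\mid\mathcal G_3]=1.
\end{equation}

\medskip\noindent
\emph{Step 5: the final rotation.} Let $W=Z^{\rm s}(Z^{\rm s})^\top$, and put $\bar g_M(s)=E[g_M(\mathcal G)\mid\mathcal G_3=s]$. Note that $G_3$ is a function of $W$. We claim that
\begin{equation}\label{cond}
\big\|E[g_M(G)\mid W]-\bar g_M(G_3)\big\|_2\to0.
\end{equation}
Form $\tilde Z$ from $Z$ by replacing $Z^{\rm s}$ with $Z^{\rm s}O$, for an independent Haar matrix $O$, and redrawing the other columns. Given $W$, the arrays $Z$ and $\tilde Z$ are independent and identically distributed. The square of the norm in (\ref{cond}) is therefore
\begin{equation}\label{sq}
E\big[\{g_M(G)-\bar g_M(G_3)\}\{g_M(\tilde G)-\bar g_M(G_3)\}\big].
\end{equation}
The residual vector $N=(G_1-\alpha G_3,\ G_2-\alpha G_3/n)$ is asymptotically uncorrelated with $G_3=\tilde G_3$. Its coordinates correspond to the operators $\mathrm{Id}-\mathcal P_3$ and $n\mathcal P_2-\mathcal P_3/n$. Conditioning on $Z^{\rm s}$ replaces $\xi_i$ by $\mathcal P_3\xi_i$. This compresses the two operators to $0$ and to $\mathcal Q=n\mathcal P_2\mathcal P_3-\mathcal P_3/n$, acting on $\Sym(m)$. Hence every entry of $\Cov(N,\tilde N\mid O)$ is at most $Cm^{-2}|\tr(\mathcal Q\mathcal Q^O)|+o(1)$ in absolute value. Here $\mathcal Q^O$ is $\mathcal Q$ conjugated by $S\mapsto OSO^\top$.

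We have $\|\mathcal Q\|=O(1)$ and $\tr\mathcal Q=(n-1)m/(2n)$. The orthogonal group acts irreducibly on traceless symmetric matrices, so Schur's lemma gives $E\tr(\mathcal Q\mathcal Q^O)=O(1)$. The map $O\mapsto\tr(\mathcal Q\mathcal Q^O)$ is $Cm^{3/2}$-Lipschitz in Frobenius norm. A $1$-Lipschitz function has variance $O(1/m)$ on each component of the orthogonal group \cite[Chapter 5]{Meck}. Its means on the two components differ by at most $2$, as one sees by multiplying by a reflection. Thus $\tr(\mathcal Q\mathcal Q^O)=O_P(m^{3/2})$, and the cross-covariances vanish in probability.

Now apply (\ref{chat}) conditionally on $O$. It shows that $N$, $\tilde N$ and $G_3$ are asymptotically Gaussian and independent. So (\ref{sq}) tends to zero, which proves (\ref{cond}).

The laws of $(X^*)^{\rm s}O'$ and $X^{\rm s}$ are both right-invariant. Their distance is therefore determined by events that depend only on $X^{\rm s}(X^{\rm s})^\top=\Sigma^{1/2}W\Sigma^{1/2}$. Applying (\ref{low}) and (\ref{cond}) to these events,
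\[
\limsup\TV\big((X^*)^{\rm s}O',X^{\rm s}\big)\leqslant E|1-\bar g_M(\mathcal G_3)|.
\]
By (\ref{one}) and monotone convergence, the right side tends to zero as $M\to\infty$.
\end{proof}

The other two parts use the following lemmas, which are proved in the Appendix. The first adapts the estimators of \cite{CLL,Yuan}. The second is a second moment calculation of the kind used in covariance testing \cite{CM}.

\begin{lemma}\label{lem:pilot}
Suppose $\Sigma$ and $\Psi$ have eigenvalues in $[\tau,1/\tau]$, and $\Omega$ has at most $d$ nonzero entries per row. There are constants $c,C>0$, depending only on $\tau$, with the following property. If $t\geqslant1+\log p$ and $d^2t\leqslant cn_0q$, then an estimator $\hat\Omega$ based on $n_0$ matrices satisfies
\[
\|\hat\Omega-\Omega/\psi\|\leqslant Cd\sqrt{t/(n_0q)},\qquad\psi=\tr\Psi/q,
\]
with probability at least $1-e^{-t}$.
\end{lemma}

\begin{lemma}\label{lem:mix}
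Let $Z$ be $a\times b$. Let $M$ be the symmetric adjacency matrix of a uniformly random perfect matching of $\{1,\dots,2\lfloor a/2\rfloor\}$, with independent uniform signs on its edges, padded with zeros to size $a\times a$. Let $\Lambda$ be the density of the law of $(I+\varepsilon M)^{1/2}Z$ with respect to that of $Z$. If $a,b\to\infty$ and $b\varepsilon^2/2\to\mu\in(0,1/2]$, then
\[
\limsup\|\Lambda(Z)-1-\mu h(Z)\|_2\leqslant C\mu^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Again assume that $n$ is fixed or tends to infinity, and take $n_0=1$ or $n_0=\lfloor\eta n\rfloor$ accordingly. Apply Lemma \ref{lem:pilot} with $t=1+\log(pq)$ to the first $n_0$ matrices and to their transposes. This gives $\hat\Omega$ and $\hat\Gamma$, which are positive definite with probability tending to one. Given these estimates, the matrices $\hat\Omega^{1/2}Y_i\hat\Gamma^{1/2}$, $i>n_0$, follow model (\ref{model}). With probability tending to one, their covariance factors lie in $\mathcal L$ up to scalars, with $\ell=Cd^2\log(pq)$. This $\ell$ satisfies Assumption 1. Apply the scale-invariant kernel of part (a) to these $n-n_0$ matrices, multiply its output by $\hat\Omega^{-1/2}$, and normalize. The claim follows since $(n-1)^2-1=n(n-2)$ in the first case and $n-n_0\geqslant(1-\eta)n$ in the second.
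\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
By decreasing $m$, assume that $m/(nq)\to\alpha\in(\sqrt{1-n^{-2}},1]$. Fix $\mu\in(0,1/2]$, and let $M,M'$ be random signed matchings of sizes $p,q$. Consider the two priors
\[
\pi_1:\ \ \Sigma=I+\sqrt{\tfrac{2\mu}{nq}}\,M,\ \ \Psi=I;\qquad\qquad
\pi_0:\ \ \Sigma=I,\ \ \Psi=I+\sqrt{\tfrac{2\mu}{n^2p}}\,M'.
\]
Both are supported on $\mathcal L\cap\mathcal S$ for large $r$. By Lemma \ref{lem:mix}, the marginal densities of the data with respect to $P_{I,I}$ are $1+\mu G_1$ and $1+(\mu/n)G_2$, up to $L^2$ errors of size $C\mu^2+o(1)$. The computation of the law of $(G_1,G_2)$ in Step 2 is valid for every $n\geqslant1$. So the total variation distance between the two marginal laws is at most
\[
\frac\mu2E|G_1-G_2/n|+C\mu^2+o(1)=\frac{\mu\sqrt{1-n^{-2}}}{\sqrt{2\pi}}+C\mu^2+o(1).
\]
Now consider $m$ independent vectors. Under $\pi_0$ they are standard Gaussian, and under $\pi_1$ Lemma \ref{lem:mix} applies with $\alpha\mu$ in place of $\mu$. The event $\{h>0\}$ does not depend on scale, and its probabilities under the two priors differ by at least $\alpha\mu/\sqrt{2\pi}-C\mu^2-o(1)$. A kernel cannot increase total variation distance. Therefore
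\[
2\liminf\delta_n(m,\mathcal L\cap\mathcal S)\geqslant\frac{\mu\,(\alpha-\sqrt{1-n^{-2}})}{\sqrt{2\pi}}-C\mu^2,
\]
which is positive for small $\mu$.
\end{proof}

\section{Comparison with previous analyses}\label{sec:comp}

\subsection{Results for individual procedures}

\noindent
The papers \cite{LT,YL,SK,THZ,Zhou,Lyu,XL} each analyze particular estimators or test statistics under model (\ref{model}). Theorem \ref{main}(b) applies to all scale-invariant procedures at once. Take any rule for $m$ independent Gaussian vectors that is unaffected by a common rescaling, such as any rule based on sample correlations, and apply it to the output of our kernel. For every loss with values in $[0,1]$, its risk differs from its risk under independent sampling by $o(1)$, uniformly over $\mathcal S$.

This covers the probability of exact graph recovery, the coverage of simultaneous confidence intervals, the false discovery rate over edges, and the size and power of goodness-of-fit tests. Sharp constants in the independent theory are preserved, and the spectrum of $\Psi$ does not enter them. The heuristic estimator, by comparison, loses efficiency when the eigenvalues of the other factor are unequal \cite{MH}.

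\subsection{Whitening alone is not enough}

\noindent
It is common to whiten the columns with an estimate of $\Psi$ and then treat them as independent; see, for example, \cite{AT,XL}. This can be adequate for individual entries and still fail for the sample as a whole. Let $\Sigma=I$, and suppose that whitening by an independent estimate leaves a column covariance $A$ with $\tr A=q$ and $(I,A)\in\mathcal L$. By (\ref{hB}), John's statistic for the rows satisfies
\[
T_1=G_1+\frac p{2q}\|A-I\|_F^2+o_P(1).
\]
Suppose that only the $q$ column variances are unknown, and that they are estimated from one extra matrix. The shift then tends to $1$, and the one-sided $5\%$ test has limiting size about $26\%$. The shrinkage step of our kernel removes this shift. Lemma \ref{lem:flow}(ii) shows that no other distortion remains.

\subsection{The role of replicates}

\noindent
To control the interaction between the two factors, \cite[Assumption 5]{SK} requires in particular that $n/\log(pq)\to\infty$. In contrast, consistent estimation is possible with $n=1$ \cite{Zhou}. Theorem \ref{main} identifies what replicates are needed for. Over $\mathcal S$, one can produce $(1-o(1))nq$ independent vectors if and only if $n\to\infty$. A single matrix does not yield $\eta q$ of them for any $\eta>0$, even when both graphs are matchings. The reason is that many weak row edges and many weak column edges inflate the same statistic when $n=1$. This is a quantitative form of the confounding described in \cite{Efron}. It does not prevent consistent estimation, because each such edge is of the order of the sampling error.

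Our result for $\mathcal S$ falls short of an exact constant at fixed $n$, because one matrix is spent on the preliminary estimates. We do not know whether this can be avoided, and in particular part (b) gives nothing for $n=2$. For $n=10$, the two bounds are $89.4\%$ and $99.5\%$ of $nq$.

\section{High-dimensional effective sample size without sparsity}\label{sec:heur}

\noindent
As observed in \cite{SK}, the heuristic estimators can be consistent without any low-dimensional structure. We now show that with enough replicates they also give a reduction to independent samples, and that the shrinkage step is then unnecessary. The result is non-asymptotic. We use one of the following assumptions.

\medskip\noindent
\textit{Assumption} H1. The eigenvalues of $\Sigma$ lie in $[\tau,1/\tau]$.

\smallskip\noindent
No other structure is imposed on $\Sigma$, and $\Psi$ may be any positive definite matrix.

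\medskip\noindent
\textit{Assumption} H2. In addition to H1, $\Gamma$ has eigenvalues in $[\tau,1/\tau]$ and at most $d$ nonzero entries per row.

\smallskip\noindent
Here only the nuisance factor is sparse. Let $\mathcal H_1$ and $\mathcal H_2$ be the corresponding parameter classes.

\begin{theorem}[Reduction by whitening and rotation]\label{heur}
There is a constant $C$, depending only on $\tau$, such that for all $p,q$ and all $1\leqslant n_0<n$,
\[
\delta_n\big((n-n_0)q,\mathcal H_1\big)\leqslant\frac{Cq}{n_0},\qquad
\delta_n\big((n-n_0)q,\mathcal H_2\big)\leqslant\frac{Cd^2\log(nq)}{n_0}.
\]
\end{theorem}

\noindent
Neither bound involves $p$. In a gene-by-tissue study with many more donors than tissues, almost all of the $nq$ expression profiles can thus be converted into independent ones. This holds for any number of genes, even when $\Sigma$ cannot be estimated consistently. The first bound also has a familiar reading: at fixed accuracy, $O(q^2)$ vectors are lost, a bounded number for each free parameter of $\Psi$. The proof is given in the Appendix.

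\section*{Appendix - Proofs of Lemmas \ref{lem:pilot}, \ref{lem:mix} and Theorem \ref{heur}}

\noindent
We use the Hanson--Wright inequality \cite[Theorem 1.1]{RV}: for a standard Gaussian vector $z$,
\[
P\big(|z^\top Az-\tr A|>s\big)\leqslant2\exp\big\{-c\min\big(s^2/\|A\|_F^2,\ s/\|A\|\big)\big\}.
\]

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
The heuristic estimator $S=(n_0q)^{-1}\sum_{i\leqslant n_0}Y_iY_i^\top$ has mean $\psi\Sigma$. Let $\lambda=C\sqrt{t/(n_0q)}$. Each entry of $S-\psi\Sigma$ and of $S\Omega/\psi-I$ is a centered Gaussian quadratic form. Its matrix has Frobenius norm $O((n_0q)^{-1/2})$ and spectral norm $O((n_0q)^{-1})$. Hence, with probability at least $1-e^{-t}$, all these entries are at most $\lambda$ in absolute value. We work on this event.

Let $\tilde\omega_j$ minimize $|v|_1$ subject to $|Sv-e_j|_\infty\leqslant\lambda$, and let $u=\tilde\omega_j-\Omega e_j/\psi$. The true column is feasible and $d$-sparse, so $|u|_1\leqslant2\sqrt d\,|u|_2$. Therefore
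\[
2\lambda|u|_1\geqslant u^\top Su\geqslant\tau^2|u|_2^2-\lambda|u|_1^2\geqslant\Big(\frac{\tau^2}{4d}-\lambda\Big)|u|_1^2.
\]
For small $c$ we have $d\lambda\leqslant\tau^2/8$, and so $|u|_1\leqslant16d\lambda/\tau^2$. Let $\hat\Omega$ be a symmetric matrix closest to $(\tilde\omega_1,\dots,\tilde\omega_p)$ in the maximum absolute column sum norm. Its error in that norm is at most $32d\lambda/\tau^2$, and for symmetric matrices that norm dominates the spectral norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
If $M'$ is an independent copy of $M$, Gaussian integration gives
\[
E\Lambda^2=E\det(I-\varepsilon^2MM')^{-b/2}.
\]
The union of the two matchings splits into alternating cycles. Say that a cycle has size $k$ if it uses $k$ edges of each matching, so that a common edge is a cycle of size $1$. A cycle of size $k$ contributes the factor $(1\pm\varepsilon^{2k})^{-b}$, and the signs are independent and uniform. Averaging over them,
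\[
E\Lambda^2=E\prod_k(1+u_k)^{N_k},\qquad u_k=\tfrac12\big\{(1-\varepsilon^{2k})^{-b}+(1+\varepsilon^{2k})^{-b}\big\}-1\geqslant0,
\]
where $N_k$ counts the cycles of size $k$. Here $u_1\to\cosh(2\mu)-1$, and $u_k\leqslant C(b\varepsilon^{2k})^2$ for $k\geqslant2$.

Expand the product as a sum over collections of cycles, and let $s=\lfloor a/2\rfloor$. Given $M$, the number of possible ordered collections of disjoint cycles with sizes $k_1,\dots,k_i$ and total size $j$ is $s(s-1)\cdots(s-j+1)\prod_l2^{k_l-1}/k_l$. Each occurs with probability $1/\{(2s-1)(2s-3)\cdots(2s-2j+1)\}$. The expected number that occur is thus at most $\prod_l2^{k_l-1}/k_l$. Treating the term $EN_1=s/(2s-1)$ exactly, we get
\[
E\Lambda^2\leqslant\exp\Big(\sum_k\frac{2^{k-1}u_k}{k}\Big)-u_1+u_1EN_1\leqslant1+\mu^2+C\mu^4+o(1).
\]
By the exact mean computed in the proof of Lemma \ref{lem:h},
\[
E[\Lambda\,h(Z)]=\frac{b+1-2\gamma}{2a}\,\varepsilon^2\|M\|_F^2\to\mu.
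\]
Since $E\Lambda=1$, $Eh(Z)=0$ and $Eh(Z)^2\to1$, it follows that $E(\Lambda-1-\mu h)^2\leqslant C\mu^4+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heur}]
Let $\hat\Gamma\succ0$ be computed from the first $n_0$ matrices, and let $m=(n-n_0)q$. The case $m=1$ is trivial. Place the matrices $Y_i\hat\Gamma^{1/2}$, $i>n_0$, side by side, multiply by an $m\times m$ Haar orthogonal matrix, and normalize. Let $A$ be $\hat\Gamma^{1/2}\Psi\hat\Gamma^{1/2}$, rescaled to have trace $q$. Apply Lemma \ref{lem:flow}(i) conditionally on $\hat\Gamma$, with $a=p$, $b=m$ and column covariance $I_{n-n_0}\otimes A$. It shows that the distance of the output from $Q^m_\Sigma$ is at most
\begin{equation}\label{last}
E\min\big(1,\ Cp\|A-I\|^2\big).
\end{equation}

Under H1, take $\hat\Gamma^{-1}=\sum_{i\leqslant n_0}Y_i^\top Y_i$, a multiple of the heuristic estimator of $\Psi$. We may assume $q\leqslant n_0$, so this matrix is almost surely invertible. The eigenvalues of $A$ are proportional to those of $R^{-1}$, where
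\[
R=\frac1{n_0\tr\Sigma}\sum_{i\leqslant n_0}Z_i^\top\Sigma Z_i .
\]
The law of $R$ does not involve $\Psi$. The Hanson--Wright inequality and a $1/4$-net of the unit sphere give $P(\|R-I\|>s)\leqslant2\cdot9^q\exp(-cn_0ps^2)$ for $s\leqslant1$. Hence $E\min(1,\|R-I\|^2)\leqslant Cq/(n_0p)$. Since $\|A-I\|\leqslant3\|R-I\|$ whenever $\|R-I\|\leqslant1/10$, the quantity (\ref{last}) is at most $Cq/n_0$.

Under H2, apply Lemma \ref{lem:pilot} to the transposed matrices with $t=1+\log(nq)$, and replace $\hat\Gamma$ by $I$ if it is not positive definite. We may assume that $d^2t/n_0$ is smaller than any prescribed constant, since otherwise the bound is trivial. Then $p\|A-I\|^2\leqslant Cd^2t/n_0$ with probability at least $1-1/n$, and the second bound follows from (\ref{last}).
\end{proof}

\end{document}
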